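# Sharp bounds for the effect of squaring the regularization matrix in least-squares image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized incomplete oblique projections (RIOP) method of Scolnik, Echebest and Guardarucci replaces the neighbor penalty $x^TMx$ by $\|Mx\|^2$, regarding the two as equivalent. We determine how much this substitution can change the worst-case reconstruction error, measured modulo constant images, when the scalar regularization parameter is optimally tuned. The matrix $M$ is positive semidefinite with the constants as its null space, and $\kappa\ge6$ is the ratio of its extreme positive eigenvalues. No inequality linking $M$ to the system matrix is assumed.

For images with bounded $x^TMx$, the squared model loses at most the factor $((3+\sqrt{9+16\kappa})/8)^{1/2}\sim\kappa^{1/4}/\sqrt2$. For images with bounded $\|Mx\|$, the original model loses at most the Kantorovich factor $(\kappa+1)/(2\sqrt\kappa)$. Both constants are best possible in terms of $\kappa$, even if diagonal data weights are also tuned. On an $N\times N$ grid, their orders $\sqrt N$ and $N$ are attained by matrices of straight rays with exact data, for any fixed neighborhood. The first ray example uses nearly parallel rays and requires a prescribed bound on the condition number of the data weights.

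*Keywords:* least-squares problems; regularization; image reconstruction; computerized tomography; oversmoothing; optimal recovery

## 1. Introduction

Discretized tomography produces large sparse systems $Ax=b$, in which each row records the lengths of the intersections of a ray with the pixels. The usual starting point is the weighted least-squares problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|_D^2,\tag{1}$$

where $A$ is $m\times n$ and $D$ is positive definite. When $A$ is rank-deficient or ill-conditioned, part of the image must be supplied by a penalty. A common choice couples neighboring pixels (Lange, 1990; Popa and Zdunek, 2005):

$$x^TMx=\tfrac12\sum_{k,k'}w_{k-k'}\,(x(k)-x(k'))^2.\tag{2}$$

It leads to the model

$$\min_x\ \|Ax-b\|_D^2+\alpha\,x^TMx.\tag{3}$$

Scolnik et al. (2008) solve instead

$$\min_x\ \|Ax-b\|_D^2+\alpha\,\|Mx\|^2,\tag{4}$$

which is convenient for projection methods because it only appends the sparse rows of $M$ to $A$. They prove that RIOP converges to the solution of (4) for diagonal $D$. Their algorithm also admits diagonal weights in the penalty; we consider the scalar weight used in their experiments. They justify the passage from (3) to (4) by the theoretical equivalence of minimizing the two penalties, and they ask about the effect of larger neighborhoods and other neighbor weights.

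The two penalties do have the same minimizers, but (3) and (4) do not. The accuracy of (4) limits what can be gained from any improvement of the solver that keeps the same limit. We therefore ask how far that accuracy can be from the accuracy of (3).

The known positive answer is due to Natterer (1984). If $\|Ax\|$ is bounded above and below by a negative-order norm in the scale generated by the penalty, a penalty of excessive order retains the optimal convergence rate. Hofmann and Mathé (2018) and Hofmann and Plato (2020) extend this theory to nonlinear problems, and Mathé (2019) treats more general link conditions. Miller and Hohage (2022) treat Banach spaces, and note that operators without a two-sided condition remain to be analyzed in that setting. Such conditions force injectivity, so they exclude the rank-deficient systems that motivate RIOP.

Without a link condition, the closest bound we know concerns projection with a wrong inner product (Cleveland, 1971), and rests on the Kantorovich inequality. For exact data it limits the loss of either model to $(\kappa+1)/(2\sqrt\kappa)$.

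In this paper we show that the two models behave differently once $\alpha$ is tuned. The table gives the largest possible ratio between their worst-case errors, modulo constants, for $\kappa\ge6$.

| Images | Optimal model | Loss of the other model, arbitrary $A$ and $M$ | Loss for ray matrices and (2), $N\times N$ grid |
|---|---|---|---|
| $x^TMx\le1$ | (3) | $\big((3+\sqrt{9+16\kappa})/8\big)^{1/2}$ | order $\sqrt N$ |
| $x^TM^2x\le1$ | (4) | $(\kappa+1)/(2\sqrt\kappa)$ | order $N$ |

Thus the models are not equivalent, although (4) has the smaller maximal loss. Our main contributions are the first row and the two ray constructions. The constant in the second row is the classical one, and we show that it remains valid with noise.

Section 2 defines the errors. Section 3 proves the upper bounds, and Section 4 proves that they are sharp. Section 5 gives the tomographic examples.

## 2. Worst-case errors

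We write $\|x\|$ for the Euclidean norm, and $\|x\|_B^2=x^TBx$ for a positive-semidefinite matrix $B$. Throughout, $M$ is symmetric positive semidefinite, and its null space is spanned by the constant image $\mathbf 1$. Its extreme positive eigenvalues are $\lambda$ and $\Lambda$, and $\kappa=\Lambda/\lambda\ge6$.

We assume $A\mathbf 1\neq0$, so that (3) and (4) have unique solutions. We denote them by $R^1_\alpha b$ and $R^2_\alpha b$. Neither penalty sees the mean gray level, so we measure errors after applying the orthogonal projector $\Pi$ onto $\mathbf 1^\perp$. Lower bounds on these errors also hold without $\Pi$.

**Definition 1.** For $q=1,2$ and a noise level $\delta\ge0$, let

$$\mathcal K_q=\{(x,\nu):\ x^TM^qx+\delta^{-2}\|\nu\|_D^2\le1\},$$

where $\delta=0$ means $\nu=0$. Define

$$E_{p,q}=\inf_{\alpha>0}\ \sup_{(x,\nu)\in\mathcal K_q}\|\Pi(x-R^p_\alpha(Ax+\nu))\|,\qquad \omega_q=\max\{\|\Pi x\|:(x,-Ax)\in\mathcal K_q\}.$$

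The following is a standard fact of optimal recovery (see Melkman and Micchelli, 1979).

**Lemma 1.** *Every reconstruction method has worst-case error at least $\omega_q$ on $\mathcal K_q$, and $E_{q,q}=\omega_q$.*

*Proof.* The pairs $\pm(x,-Ax)$ both produce zero data, which gives the lower bound.

Let $\delta>0$ and $J(y)=\delta^{-2}\|Ay-b\|_D^2+y^TM^qy$. The error $z=x-R^q_{\delta^2}b$ satisfies

$$\delta^{-2}\|Az\|_D^2+z^TM^qz=J(x)-\min J\le1.$$

Hence $\|\Pi z\|\le\omega_q$.

As $\delta\downarrow0$, the compact sets defining $\omega_q$ decrease to the set for $\delta=0$, so $\omega_q$ is continuous there. The class $\mathcal K_q$ is smallest for $\delta=0$, and the result for exact data follows. ∎

By the same limit, it suffices to prove our upper bounds for $\delta>0$. After rescaling $D$ we may take $\delta=1$. Put $Q=A^TDA$. For a unit vector $g\perp\mathbf 1$, define

$$v=(Q+\alpha M^p)^{-1}g,\qquad \gamma=v^TQv,\qquad \mu_j=(\Pi v)^TM^j\,\Pi v.$$

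The component of the error along $g$ is $\alpha\langle M^pv,x\rangle-\langle DAv,\nu\rangle$. By the Cauchy–Schwarz inequality, its largest square on $\mathcal K_q$ is

$$\alpha^2\mu_{2p-q}+\gamma.\tag{5}$$

The definitions of $v$ and $\omega_q$ give

$$\gamma+\alpha\mu_p=\langle g,v\rangle\le\sqrt{\mu_0},\qquad \gamma+\mu_q\ge\omega_q^{-2}\mu_0.\tag{6}$$

## 3. Upper bounds for the regularized least-squares problems

**Theorem 1.** *Let $A$, $D$ and $\delta\ge0$ be as in Section 2, and put $s=\max\{3,\Lambda\omega_1^2\}$. Then*

$$E_{2,1}\le\min\Big\{\tfrac12\sqrt{s+3}\;\omega_1,\ \lambda^{-1/2}\Big\}\le\Big(\frac{3+\sqrt{9+16\kappa}}{8}\Big)^{1/2}\omega_1,\tag{7}$$

$$E_{1,2}\le\frac{\kappa+1}{2\sqrt\kappa}\;\omega_2.\tag{8}$$

*Proof.* We take $\delta=1$. To prove (7), set

$$a=\omega_1^{-2},\qquad r=\frac{sa}{s+1},\qquad \alpha=\frac2{(s+3)r}.$$

Since $(s+1)r=sa\ge\Lambda$, the polynomial $((s+1)r-t)(t-r)^2$ is nonnegative on the spectrum of $M$. Hence

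$$\mu_3\le(s+3)r\mu_2-(2s+3)r^2\mu_1+(s+1)r^3\mu_0.$$

Substituting $\mu_1\ge a\mu_0-\gamma$ from (6), we obtain

$$\alpha^2\mu_3\le2\alpha\mu_2+\frac{4(2s+3)}{(s+3)^2}\,\gamma-\frac{4a}{s+3}\,\mu_0.$$

The coefficient of $\gamma$ is at most 1 because $s\ge3$. Therefore, by (6),

$$\alpha^2\mu_3+\gamma\le2\sqrt{\mu_0}-\frac{4a}{s+3}\,\mu_0\le\frac{s+3}{4a}.$$

By (5), this proves $E_{2,1}\le\frac12\sqrt{s+3}\,\omega_1$.

Adding a constant to $x$ does not change the error, so we may assume $x\perp\mathbf 1$. The data are then bounded on $\mathcal K_1$, and $\alpha\|MR^2_\alpha b\|^2\le\|b\|_D^2$. Thus $\Pi R^2_\alpha b\to0$ uniformly as $\alpha\to\infty$, which gives $E_{2,1}\le\lambda^{-1/2}$.

Let $s_*>3$ solve $s_*(s_*+3)=4\kappa$. Use the first bound if $\Lambda\omega_1^2\le s_*$, and the second otherwise. In both cases

$$\frac{E_{2,1}^2}{\omega_1^2}\le\frac{s_*+3}{4}=\frac{\kappa}{s_*}=\frac{3+\sqrt{9+16\kappa}}8.$$

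To prove (8), set

$$a=\omega_2^{-2},\qquad B=a+\Lambda\lambda,\qquad \beta=\max\{\Lambda+\lambda,\sqrt{2B}\},\qquad\alpha=\beta/2.$$

Since $(\Lambda-t)(t-\lambda)\ge0$ on the positive spectrum, we have $\mu_2\le\beta\mu_1-\Lambda\lambda\mu_0$. Together with (6), this gives

$$2\sqrt{\mu_0}\ge2\gamma+\beta\mu_1\ge\gamma+B\mu_0.$$

Put $t=B\sqrt{\mu_0}/2$. Then $0\le\gamma\le4t(1-t)/B\le2t(1-t)\beta^2/B^2$, and so

$$\alpha^2\mu_0+\gamma\le(2t-t^2)\,\beta^2/B^2\le\beta^2/B^2.$$

Finally, $B^2\ge4a\Lambda\lambda$ and $B\ge a$ imply $a\beta^2/B^2\le\max\{(\kappa+1)^2/(4\kappa),\,2\}$. For $\kappa\ge6$ the first term is the larger. ∎

**Remark 1.** For (2) with a fixed neighborhood, $\Lambda$ is bounded independently of the grid, and $\omega_1$ plays the role of a resolution length in pixels. By (7), model (4) is within a constant factor of (3) whenever that length is bounded.

The next result shows that the loss in (7) can be reduced to a constant by a full weight matrix. The idea of treating the rough part of the image as correlated noise comes from the approximation error approach (Kaipio and Somersalo, 2005).

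**Proposition 1.** *Let $\delta>0$ and $W=(M+\omega_1^{-2}I)^{-1}$. Solve (4) with $\alpha=\omega_1^2$ and with the weight matrix*

$$\widehat D=(\delta^2D^{-1}+AWA^T)^{-1}.$$

*Then the worst-case error on the original class $\mathcal K_1$ is less than $5\omega_1$.*

*Proof.* Take $\delta=1$ and $a=\omega_1^{-2}$. For a unit vector $g\perp\mathbf 1$, let

$$v=(A^T\widehat DA+\alpha M^2)^{-1}g,\qquad z=\widehat DAv,\qquad u=WA^Tz.$$

Then $A(v-u)=D^{-1}z$. Put $X=\|A(v-u)\|_D$, $U=\|u\|_{M+aI}$ and $V=\sqrt\alpha\,\|Mv\|$. We have

$$Z^2:=X^2+U^2+V^2=\langle g,v\rangle\le\|\Pi v\|.$$

Applying the definition of $\omega_1$ to $v-u$ gives

$$\sqrt a\,\|\Pi v\|\le\sqrt a\,\|u\|+X+\|u\|_M+\|v\|_M\le\sqrt2\,U+X+\tfrac12\big(\sqrt a\,\|\Pi v\|+V\big).$$

Thus $\sqrt a\,\|\Pi v\|\le\sqrt{13}\,Z$, and hence $Z\le\sqrt{13}\,\omega_1$.

As in (5), the largest squared error along $g$ is $\alpha^2v^TM^3v+X^2$. We use $t^3\le t^4/(t+a)+at^2$ and $\alpha M^2v=g-A^Tz$ to bound it by

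$$\|g-A^Tz\|_W^2+V^2+X^2\le(\omega_1+U)^2+V^2+X^2\le(\omega_1+Z)^2.$$

Since $1+\sqrt{13}<5$, the result follows. ∎

## 4. Sharpness of the bounds

RIOP uses diagonal weights. We now show that for general $A$ these cannot improve (7).

**Theorem 2.** *Let $\delta=0$.*

*(i) Suppose that $M$ has an eigenvalue $r$ with $\lambda<r\le\Lambda/4$, and put $s=\Lambda/r-1$. There are matrices $A_\varepsilon$ with $\Lambda\omega_1^2=s$ such that*

$$\lim_{\varepsilon\to0}\ \inf_{D\ \mathrm{diagonal}}E_{2,1}=\min\Big\{\tfrac12\sqrt{s+3}\;\omega_1,\ \lambda^{-1/2}\Big\}.$$

*For every $\kappa\ge6$, the last constant in (7) is the smallest one valid for all $M$ and $A$.*

*(ii) For every $M$ there is a matrix $A$ for which equality holds in (8) for all positive-definite $D$.*

We first collect the properties of the error that are used here and in Section 5.

### 4.1. Properties of the error operator

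Put $T=A^TDA/\alpha$. With exact data, the error of (4) is

$$x-R^2_\alpha Ax=Fx,\qquad F=(T+M^2)^{-1}M^2.$$

**Lemma 2.** *For every image $x$, the vector $z=Fx$ satisfies:*

*(i) $\|z\|_T^2+\|Mz\|^2=\langle M^2x,z\rangle$ and $\|\Pi z\|\le\|Mx\|/\lambda$. If $Ax=0$, then $z=x$.*

*(ii) For every $u$,*

$$|\langle M^2u,x\rangle|\le\big(\|M^2u\|+\|\Pi T\Pi\|^{1/2}\|u\|_T\big)\,\|\Pi z\|.$$

*For model (3):*

*(iii) If $0\ne e\perp\mathbf 1$, $Ae=0$ and $Mx=e/\|e\|$, then $\|\Pi(x-R^1_\alpha Ax)\|\ge\|e\|^2/e^TMe$ for all $\alpha$ and $D$.*

*Proof.* Multiplying $(T+M^2)z=M^2x$ by $z$ gives the identity in (i), and hence $\lambda\|\Pi z\|\le\|Mz\|\le\|Mx\|$. If $Ax=0$, then $x$ itself solves this equation.

Multiplying the equation by $\mathbf 1$ gives $\mathbf 1^TTz=0$, so $\|z\|_T\le\|\Pi z\|_T$. Multiplying it by $u$ gives $\langle M^2u,x\rangle=\langle M^2u,\Pi z\rangle+u^TTz$, and (ii) follows.

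In (iii), the error is $(T+M)^{-1}e/\|e\|$. Its component along $e/\|e\|$ is at least $\|e\|^2/e^T(T+M)e$, by the Cauchy–Schwarz inequality. Since $Te=0$, this proves (iii). ∎

### 4.2. Proof of Theorem 2

To prove (i), choose an orthonormal eigenbasis of $M$ in $\mathbf 1^\perp$. Let $f_\lambda,f_r,f_\Lambda$ be members with the indicated eigenvalues, and put $e=\sqrt{s^2-1}\,f_r+f_\Lambda$. The moments $m_j=e^TM^je$ are

$$m_0=s^2,\quad m_1=rs(s+1),\quad m_2=2r^2s(s+1),\quad m_3=r^3s(s+1)(s+3).$$

Define

$$x=\frac{Me}{\sqrt{m_3}},\qquad y=x-\frac{\sqrt{m_3}}{m_2}\,e,\qquad g=M^2y.$$

Then $x^TMx=1$. The vector $g$ is nonzero, lies in the span of $f_r$ and $f_\Lambda$, and is orthogonal to $e$.

The rows of $A_\varepsilon$ are $\mathbf 1$, $g$, and $g+\varepsilon f$ for every basis vector $f$ other than $f_r,f_\Lambda$. Its null space is spanned by $e$, so $\omega_1^2=m_0/m_1=s/\Lambda$.

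Given a diagonal $D$ and $\alpha>0$, let $\tau$ be the sum of the diagonal entries of $D/\alpha$, omitting the first. All limits below are uniform in $D$ and $\alpha$.

Suppose first that $\tau\ge\varepsilon^{-1/2}$. The triangle inequality gives $|\langle g,z\rangle|\le\tau^{-1/2}\|z\|_T+\varepsilon\|\Pi z\|$ for every $z$. For $z=Fy$, Lemma 2(i) then yields

$$\lambda^2\|\Pi z\|^2\le\frac1{4\tau}+\varepsilon\|\Pi z\|.$$

Hence $\Pi Fy\to0$. Since $Fe=e$, it follows that

$$\|\Pi Fx\|\to\frac{\sqrt{m_0m_3}}{m_2}=\tfrac12\sqrt{s+3}\;\omega_1.$$

Suppose now that $\tau\le\varepsilon^{-1/2}$. Then

$$\|\Pi T\Pi\|^{1/2}\|f_\lambda\|_T\le\tau\varepsilon(\|g\|+\varepsilon)\to0.$$

By Lemma 2(ii) with $u=f_\lambda$, the admissible image $f_\lambda/\sqrt\lambda$ has error at least $\lambda^{-1/2}-o(1)$.

The two cases, together with (7), prove the limit. For the last assertion of (i), take $M$ with eigenvalues $0$, $1$, $\kappa/(s_*+1)$ and $\kappa$, where $s_*(s_*+3)=4\kappa$. Since $s_*>3$, we have $1<\kappa/(s_*+1)<\kappa/4$. The two terms of the minimum then coincide, and both equal the right-hand side of (7).

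To prove (ii), take any $A$ whose null space is spanned by $e=\sqrt\Lambda\,f_\lambda+\sqrt\lambda\,f_\Lambda$. Then $\omega_2=\|e\|/\|Me\|$, and Lemma 2(iii) gives

$$\frac{E_{1,2}}{\omega_2}\ge\frac{\|e\|\,\|Me\|}{e^TMe}=\frac{\kappa+1}{2\sqrt\kappa}.\qquad∎$$

## 5. Tomographic examples

The matrices of Section 4 are built from eigenvectors of $M$. We now obtain the same orders with line integrals.

The pixels are the squares $[i,i+1]\times[j,j+1]$, indexed by $k=(i,j)$ with $0\le i,j<N$. A *ray matrix* has one row for each of finitely many straight lines. The row consists of the intersection lengths, scaled to unit Euclidean norm.

The matrix $M$ is given by (2), with the sum taken over pixels of the grid. We fix any finitely supported weights $w_k=w_{-k}\ge0$ that are positive for the horizontal and vertical nearest neighbors. This includes the weights $1$ and $1/\sqrt2$ of Scolnik et al. (2008).

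Replacing each interaction by a grid path of bounded length shows that $M$ is spectrally equivalent to the five-point graph Laplacian. Hence $\Lambda\asymp1$ and $\lambda\asymp N^{-2}$. Here and below, $\asymp$ and the positive constants $c,C$ depend only on the weights $w$. Theorem 1 becomes

$$E_{2,1}\le C\min\{\omega_1+\omega_1^2,\ N\}\le C\sqrt N\,\omega_1,\qquad E_{1,2}\le CN\omega_2.\tag{9}$$

**Theorem 3.** *Let $\delta=0$. There is an $\ell_0$, depending only on $w$, such that the following hold for $N\ge\ell_0^2$.*

*(i) Let $\Gamma\ge1$, and let $\ell$ be an integer with $\ell_0\le\ell\le\sqrt N$. There are a ray matrix with at most $2N^2$ rows and an image with $x^TMx\le1$ such that*

$$\omega_1\le C\ell,\qquad\|\Pi(x-R^2_\alpha Ax)\|\ge c\,\ell^2$$

*for every $\alpha>0$ and every $D$ of condition number at most $\Gamma$.*

*(ii) There are a ray matrix with at most $2N^2$ rows and an image with $\|Mx\|\le1$ such that*

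$$\omega_2\le CN,\qquad\|\Pi(x-R^1_\alpha Ax)\|\ge cN^2$$

*for every $\alpha>0$ and every positive-definite $D$.*

Take $\ell=\lfloor\sqrt N\rfloor$ in (i). Model (3) then has worst-case error $O(\sqrt N)$. Model (4) has error at least $cN$, which is the order of the worst-case error of returning a constant image. The same image works for all $\alpha$, so neither the L-curve nor any other parameter rule avoids the loss.

### 5.1. The rays

Extend images by zero to $\mathbb Z^2$. Let $\nabla_1,\nabla_2$ be the backward differences in $i$ and $j$, and put $d=(1,1)$. For finitely supported $x$, define

$$Gx=\nabla_1\nabla_2x,\qquad Kx(k)=x(k+d)-2x(k)+x(k-d),\qquad \Sigma x(k)=\sum_{h\in\mathbb Z}x(k+hd),$$

$$\Psi x(k)=\sum_{h>0}h\,\nabla_2x\big(k+hd-(1,0)\big)+\sum_{h<0}h\,\nabla_2x(k+hd).$$

The *diagonal rays* are the $2N-1$ lines of slope 1 through pixel centers. They measure the sums $\Sigma x$.

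A *pivot* is a point $k=(i,j)\in\{-1,\dots,N+1\}^2$ with $|i-j|<N$. For $0<\eta\le\eta_0:=1/(2N)$, the *ray of tilt $\eta$* through $k$ is the line $t_1-i=(1-\eta)(t_2-j)$. Let $\rho_{k,\eta}(x)$ be the integral of $x$ along this line with respect to $t_1$. It is a positive multiple of the corresponding entry of $Ax$.

Finally, put $k_0=(\lfloor N/2\rfloor,\lfloor N/2\rfloor)$ and $H=\{k:|k-k_0|_\infty\le\ell\}$, where $\ell\le N/4$.

**Lemma 3.**

*(i) For every image, $\rho_{k,\eta}(x)=\Sigma x(k)+\eta\,\Psi x(k)$. Moreover, $K\Psi=\Psi K=-G$.*

*(ii) Suppose that an image is annihilated by the diagonal rays and by one tilted ray through each pivot outside $H$. Then it vanishes for $|k-k_0|_\infty>\ell+1$.*

*(iii) An image of the form $Kx'$, with $x'$ finitely supported, is annihilated by the diagonal rays. It is also annihilated by every tilted ray whose pivot satisfies $Gx'(k)=0$.*

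*Proof.* The tilted ray crosses the level $t_2=j+h$ at $t_1=i+h-\eta h$. Comparing it with the diagonal through $k$ gives

$$\rho_{k,\eta}(x)=\Sigma x(k)+\sum_h\int_{i+h-\eta h}^{i+h}\nabla_2x(\lfloor t\rfloor,j+h)\,dt.$$

Only terms with $|h|\le N+1$ contribute, and for these $\eta|h|\le1$. Each integrand is therefore constant on its interval, and the sum equals $\eta\Psi x(k)$.

The second differences of $h\mapsto\max(h,0)$ and $h\mapsto\min(h,0)$ vanish except at $h=0$, where they are $1$ and $-1$. Hence

$$K\Psi x(k)=\nabla_2x(k-(1,0))-\nabla_2x(k)=-Gx(k).$$

Since $\Psi$ commutes with translations, (i) follows. Part (iii) follows from (i) and $\Sigma K=0$.

In (ii), we have $\Psi x=0$ at all pivots outside $H$. By (i), $Gx(k)=0$ for $k\in\{0,\dots,N\}^2$ with $|k-k_0|_\infty>\ell+1$, except possibly at $(0,N)$ and $(N,0)$. At those two points $Gx$ is minus the value of a corner pixel. That pixel is a whole diagonal, so its value is zero. Outside $\{0,\dots,N\}^2$, $Gx$ vanishes trivially. The conclusion now follows from

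$$x(i,j)=\sum_{i'\le i,\ j'\le j}Gx(i',j')=\sum_{i'>i,\ j'>j}Gx(i',j').\qquad∎$$

### 5.2. The test images

Fix a nonzero smooth function $\phi$ supported in $[-\frac12,\frac12]^2$, and write $\phi_{L,k'}(k)=\phi((k-k')/L)$.

Let $B$ be a finite convolution whose Fourier symbol has a zero of exact order $j$ at the origin. By Taylor's formula, $L^jB\phi_{L,k'}$ agrees, up to a uniform $O(1/L)$, with the samples of $B_0\phi$. Here $B_0$ is a nonzero differential operator with constant coefficients. Such an operator cannot annihilate a nonzero function of compact support. Hence, for large $L$,

$$\|B\phi_{L,k'}\|\asymp L^{1-j}.\tag{10}$$

The images in this subsection are supported far from the border, so $M$ acts on them as a convolution.

Let $S$ be multiplication by $(-1)^{i+j}$. Then $P_\pm=(I\pm S)/2$ are the restrictions to even and odd sites. For a convolution $B$, put $\tilde B=SBS$. This is again a convolution, and $B\tilde B$ commutes with $S$. The operator $K$ also commutes with $S$. The symbols of $G,G^T,K,M$ have zeros of order 2 at the origin, whereas those of $\tilde G,\tilde G^T,\tilde M$ do not vanish there.

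**Lemma 4.** *For $\ell_0\le\ell\le N/4$ there are images $y$ and $e$, supported in $H$, such that:*

*(i) $M^2y=G^T\zeta$, where $\zeta$ is supported on even sites $k$ with $k,\,k\pm d\in H$;*

*(ii) $e=Ke'$, where $e'$ is finitely supported and $Ge'$ is supported on the odd sites of $H$;*

*(iii) $\|e\|=\ell^2$ and $\|y-e\|\le C$.*

*Proof.* Put $\varphi=K\phi_{\ell,k_0}$ and

$$y=G^T\tilde M^2P_+\tilde G\varphi,\qquad e=\tilde GP_-G^T\tilde M^2\varphi.$$

Then (i) holds with $\zeta=P_+(M\tilde M)^2\tilde G\varphi$. Part (ii) holds with $e'=\tilde GP_-G^T\tilde M^2\phi_{\ell,k_0}$, because $G\tilde G$ commutes with $P_-$. All supports lie within distance $\ell/2+C\le\ell-1$ of $k_0$ in the maximum norm.

Expanding $P_\pm$, we obtain

$$2y=G^T\tilde M^2\tilde G\varphi+S\tilde G^TM^2\tilde G\varphi,\qquad 2e=G^T\tilde M^2\tilde G\varphi-SGG^T\tilde M^2\varphi.$$

By (10), the common first term has norm of order $\ell^{-3}$, and the other two terms have norms of order $\ell^{-5}$. A common rescaling gives (iii). ∎

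Thus $y-e$ is a faint checkerboard pattern. For the rays chosen below it has the same data as the much larger image $y$, and model (4) approaches $y$ as $\alpha\to0$.

### 5.3. Proof of Theorem 3

To prove (i), let $A_0$ consist of the diagonal rays and the rays of tilt $\eta_0$ through the even sites of $H$. Form $A$ by adding a ray of tilt $\varepsilon$ through each pivot outside $H$. The number $\varepsilon\in(0,\eta_0]$ will be chosen last. The number of rows is $m\le(N+3)^2+2N\le2N^2$.

By Lemma 3(ii), every null vector $z$ of $A$ is supported in an interior square of side $2\ell+3$. Summing differences along rows gives

$$\|z\|\le(2\ell+3)\|\nabla_1z\|\le C\ell\,\|z\|_M.$$

Thus $\omega_1\le C\ell$ for every $\varepsilon$.

Take $y$ and $e$ from Lemma 4. Lemma 3(iii) gives $Ae=0$, and $e\perp\mathbf 1$ because $e=Ke'$. By Lemma 3(i), every image $z$ satisfies

$$\eta_0\,Gz(k)=-\rho_{k+d,\eta_0}(z)+2\rho_{k,\eta_0}(z)-\rho_{k-d,\eta_0}(z)$$

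on the support of $\zeta$. Hence $M^2y=A_0^T\sigma$ for some vector $\sigma$ independent of $\varepsilon$.

We also need a smooth image that $A_0$ does not see. As in the classical construction of invisible images (Katz, 1978), we take differences along the ray direction:

$$u=K\phi_{N/8,\,k_1},\qquad k_1=(\lfloor N/4\rfloor,\lfloor3N/4\rfloor).$$

For large $N$, the images $u,Mu,M^2u,M^3u$ are supported away from the border, in the region $j-i\ge N/4$. The tilted rays of $A_0$ involve only pixels with $|i-j|\le2\ell+1<N/4$. Therefore $A_0u=0$. The remaining rows of $A$ tend to rows of diagonal rays as $\varepsilon\to0$, so

$$\|Au\|\to0\quad\text{as }\varepsilon\to0.\tag{11}$$

Define

$$x=(y-e)+x_2,\qquad x_2=c_1\ell^2\,\frac{M^2u}{\|M^2u\|}.$$

By (10), $\|Mx_2\|\le Cc_1\ell^2N^{-2}$. Fix $c_1\in(0,1]$, depending only on $w$, so that $\|Mx_2\|/\lambda\le\ell^2/4$. Since $\ell^2\le N$, we have

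$$x^TMx\le2\Lambda\|y-e\|^2+2\|x_2\|\,\|Mx_2\|\le C.\tag{12}$$

Let $\tau$ be the smallest eigenvalue of $D/\alpha$, so that $\tau I\preceq D/\alpha\preceq\tau\Gamma I$. Put $\tau_0=4\|\sigma\|^2/(\lambda^2\ell^4)$, which is independent of $\varepsilon$.

Suppose first that $\tau\ge\tau_0$. For $z=Fy$, Lemma 2(i) gives

$$\|z\|_T^2+\|Mz\|^2=\langle\sigma,A_0z\rangle\le\tau^{-1/2}\|\sigma\|\,\|z\|_T.$$

Hence $\|\Pi Fy\|\le\|\sigma\|/(2\lambda\sqrt\tau)\le\ell^2/4$. The same lemma gives $Fe=e$ and $\|\Pi Fx_2\|\le\ell^2/4$. Since $\|\Pi e\|=\ell^2$, we conclude that $\|\Pi Fx\|\ge\ell^2/2$.

Suppose now that $\tau\le\tau_0$. By (11), we can fix $\varepsilon$, independently of $D$ and $\alpha$, so that

$$\|\Pi T\Pi\|^{1/2}\|u\|_T\le\tau_0\Gamma\sqrt m\,\|Au\|\le\|M^2u\|.$$

The supports of $M^2u$ and $y-e$ are disjoint, so $\langle M^2u,x\rangle=c_1\ell^2\|M^2u\|$. Lemma 2(ii) then gives $\|\Pi Fx\|\ge c_1\ell^2/2$.

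In view of (12), dividing $x$ by a constant completes the proof of (i).

To prove (ii), take $\ell=\lfloor N/4\rfloor$. Use the diagonal rays and the rays of tilt $\eta_0$ through the pivots outside $H$. Add the lines of slope $1/N$ through the points $(i,j)$ with $0\le i\le N$, $0<j<N$ and $j$ odd. For large $N$ there are at most $2N^2$ rays. Each added line measures a positive multiple of

$$\sum_{i'<i}x(i',j-1)+\sum_{i'\ge i}x(i',j).$$

For fixed odd $j$, these measurements all vanish exactly when rows $j-1$ and $j$ of the image are equal and have zero sum.

Let $Az=0$. By Lemma 3(ii), $z$ is supported away from the border. Since $\nabla_2z$ vanishes for odd $j$, we have $\|\nabla_2z\|\le\|\nabla_2^2z\|$. The symbol of $M$ is at least $w_{(0,1)}(2-2\cos\xi_2)$, so Parseval's identity gives $\|\nabla_2^2z\|\le C\|Mz\|$. Therefore

$$\|z\|\le N\|\nabla_2z\|\le CN\|Mz\|,$$

which proves $\omega_2\le CN$.

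Finally, put $Jf(i,j)=f(i,2\lfloor j/2\rfloor)$ and

$$e=J\,\nabla_1K(K+4I)\,\phi_{\ell,k_0}.$$

The operator $K(K+4I)$ is the second difference with step $2d$. Both it and $\nabla_1$ commute with $J$. Thus the rows of $e$ are equal in pairs and have zero sums. Also $e=Ke'$, with $e'=\nabla_1(K+4I)J\phi_{\ell,k_0}$ and $Ge'$ supported in $H$. By Lemma 3(iii), $Ae=0$.

The Taylor expansion preceding (10) shows that $\|e\|^2\asymp\ell^{-4}$, and that neighboring values of $e$ differ by $O(\ell^{-4})$. Hence $e^TMe\le C\ell^{-6}$. Lemma 2(iii) now provides an image with $\|Mx\|=1$ whose error under (3) is at least $c\ell^2$, for all $\alpha$ and $D$. Since $\ell\asymp N$, this proves (ii). ∎

**Remark 2.** The lower bounds use exact data, so they also bound the worst-case errors for every $\delta>0$. For a fixed ray matrix and fixed $D$, the bounds on $\omega_q$ persist for sufficiently small $\delta$, by the continuity shown in Lemma 1.

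## 6. Conclusions

Replacing $x^TMx$ by $\|Mx\|^2$ can increase the optimally tuned worst-case error by a factor of order $\sqrt N$ on images with bounded $x^TMx$. It can decrease that error by a factor of order $N$ on images with bounded $\|Mx\|$. For errors modulo constants, neither order can be exceeded, and both occur for ray matrices. Any fixed enlargement of the neighborhood, or change of its positive weights, affects only the constants.

These are worst-case statements about exact minimizers, and hence about the limit of RIOP. They do not concern iterates stopped early, and they do not conflict with the experiments of Scolnik et al. (2008). The example in Theorem 3(i) is deliberately ill-conditioned, and we do not claim that standard scanning geometries show the same loss.

Two questions remain open. The rays in Theorem 3(i) depend on $\Gamma$, and we do not know whether one ray matrix can force the loss $\sqrt N$ for all diagonal data weights. We have also not treated diagonal penalty weights that vary from pixel to pixel.
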